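\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,algorithm,algorithmic}
\let\labelindent\relax
\usepackage{enumitem}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}[1]{\langle #1\rangle}
\newcommand{\on}{\mathrm{on}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Learning Markov Perfect Equilibria with Linearly Realizable Q-Functions: Quasi-Hyperbolic versus Hyperbolic Discounting}
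\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A present-biased agent that anticipates its own behavior follows a Markov Perfect Equilibrium (MPE). We ask whether an $\eps$-MPE can be learned from a simulator when the state space is too large to enumerate. We assume that $d$ known features represent the Q-function of every stationary policy, up to a sufficiently small inverse-polynomial error. The answer separates the three standard discount models. For exponential discounting, it is known that the number of samples need not grow with the number of states or actions. For Quasi-Hyperbolic (QH) discounting, we give an algorithm whose sample complexity is polynomial in $d$, the horizon and $1/\eps$, independent of the number of states, and linear in the number of actions. No smaller power of the number of actions is possible. For summable hyperbolic discounting, no sample bound polynomial in $d$, $1/\eps$ and the number of actions exists. The hard instances have a feature error that is smaller than every inverse polynomial, but need not be zero. Polynomial sample complexity returns if the features represent the Q-functions at all exponential discount factors. Our lower bounds are information-theoretic, and our upper bounds concern samples, not running time.
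\end{abstract}

\section{Introduction}
\label{sec:intro}

In Reinforcement Learning (RL), an agent gives a weight $b_t$ to a reward that lies $t$ steps ahead. The classical choice is exponential, $b_t=\gamma^t$. Behavioral evidence favors the hyperbolic weights $b_t=(1+\kappa_1t)^{-\kappa_2/\kappa_1}$ \cite{LP}. The Quasi-Hyperbolic (QH) weights, $b_0=1$ and $b_t=\sigma\gamma^t$ for $t\ge1$, are the usual compromise \cite{PP,Laibson}. Only exponential weights are time consistent \cite{Strotz}. For the others, one looks for a Markov Perfect Equilibrium (MPE): a stationary policy that each self of the agent is willing to follow, given that all later selves do. A possibly stochastic MPE exists in every finite Markov Decision Process (MDP) \cite{JN,BHWZ}.

Eshwar, Motwani, Roy and Thoppe \cite{EMRT} proposed a tabular critic-actor method for QH discounting and showed that its limit, if there is one, is an MPE. They named three directions for further work: larger state and action spaces, stronger guarantees, and other discount models. Related work treats finite horizons \cite{LesP} and tabular agents that can precommit \cite{Eshwar}. Entropy-regularized policy iteration converges under strong discounting and can cycle otherwise \cite{CW}. Neural networks have been used to compute equilibria of a growth model \cite{KM}. We know of no published bound on the number of samples needed to learn a time-inconsistent agent's MPE with function approximation.

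Under exponential discounting, this question has a standard answer. Suppose that the Q-function of every policy is nearly linear in $d$ known features. Given a simulator, approximate policy iteration then needs polynomially many samples, however many states and actions there are \cite{LSW}. This assumption is called all-policy realizability. It requires neither linear transitions nor closure of the feature space under Bellman backups \cite{WGS}.

Present bias creates two obstacles. Firstly, there is no policy improvement theorem. Realizability turns the search for an MPE into a $d$-dimensional Brouwer problem, and such problems generally take exponentially many function evaluations \cite{HPV,Bab}.

Secondly, the Q-function hides information that earlier selves need. Take $\sigma=0.5$ and $\gamma=0.8$, and consider paying $0.4$ now to receive $1$ at the next step. This is worth $-0.4+\sigma\gamma=0$ to the acting self, but $-0.4\sigma\gamma+\sigma\gamma^2=0.16$ to the preceding self. An arbitrary multiple of this transfer can be attached to each action without changing the acting self's Q-values. Under exponential discounting, a transfer that is worthless to one self is worthless to all earlier ones.

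We show that the first obstacle can be overcome for QH discounting, and that the second separates the discount models. Our contributions, all for learning from a simulator, are the following.
\begin{enumerate}[leftmargin=*]
\item Under QH discounting and all-policy realizability, we learn a policy that is an $\eps$-MPE at every state. The sample bound is polynomial, free of the number of states, and linear in the number of actions (Theorem~\ref{th:upper}). There is no restriction on $\sigma\in[0,1]$ or $\gamma\in[0,1)$.
\item Under the same assumption, the exponent one on the number of actions is optimal. For learners that tolerate an inverse-polynomial feature error, a mixture of $m$ distinct positive discount factors forces an exponent of at least $m-1$. For summable hyperbolic discounting, no finite exponent suffices (Theorem~\ref{th:lower}).
\item Hyperbolic discounting becomes learnable if the features represent the Q-functions at all exponential discount factors (Theorem~\ref{th:heads}). This is the kind of representation used heuristically in \cite{Fedus}.
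\end{enumerate}
QH discounting is often chosen, as in \cite{EMRT}, because it is easier to analyze than hyperbolic discounting. In this setting, it is also provably easier to learn.

The closest work in technique is by Weisz, Gy\"orgy and Szepesv\'ari \cite{WGS}, on optimal policies in finite-horizon MDPs. They showed that perturbing policies reveals further linear structure under realizability, and they learned the set of true value parameters along the way. We use both ideas, with a different structural result that applies to stationary policies in MDPs with cycles. Eliminating candidates by their average Bellman errors is due to \cite{Jiang}. Our lower bounds rest on the fixed-point query bounds of \cite{Bab,CT}. They also use the familiar device, found for example in \cite{Bab}, of making a player track a point through a quadratic payoff.

\section{Setup, Goal, Algorithm, and Main Results}

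\subsection{Setup and Goal}
The MDP has a finite state space $\cS$, a finite action space $\cA$ with $|\cA|\ge2$, a transition kernel $\cP$, and rewards $r:\cS\times\cA\to[-1,1]$. We write $z=(s,a)$, and $\|\cdot\|$ is the $\ell_\infty$ norm. Policies are stationary and may be stochastic. For a policy $\pi$, let
\[
(P^\pi f)(z)=\sum_{s',a'}\cP(s'|z)\pi(a'|s')f(s',a').
\]

We consider summable mixtures of exponentials:
\begin{equation}
\label{e:mix}
b_t=\int x^t\,\lambda(dx),\qquad \sum_{t\ge0}b_t<\infty,
\end{equation}
where $\lambda$ is a probability measure on $[0,1)$ and $0^0=1$. A point mass gives exponential discounting. Masses $1-\sigma$ at $0$ and $\sigma$ at $\gamma$ give QH discounting. Hyperbolic discounting corresponds to the law of $e^{-Y}$, where $Y$ is Gamma distributed with shape $\kappa_2/\kappa_1$ and scale $\kappa_1$. We always take $\kappa_2>\kappa_1>0$, which is the summable range.

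The Q-function of $\pi$ is $Q_\pi=\sum_t b_t(P^\pi)^tr$. Its exponential counterpart with factor $x$ is $q^x_\pi=\sum_t x^t(P^\pi)^tr$. A policy is an \emph{$\eps$-MPE} if
\begin{equation}
\label{e:mpe}
\max_aQ_\pi(s,a)-\sum_a\pi(a|s)Q_\pi(s,a)\le\eps\quad\forall s\in\cS.
\end{equation}

The learner knows $b$, the accuracy $\eps\in(0,1)$, and a feature map $\phi:\cS\times\cA\to\bR^d$. Let $\Phi$ be the matrix with rows $\phi(z)$. A \emph{call} to the simulator at $z$ returns $r(z)$ and a draw from $\cP(\cdot|z)$. The goal is to output an $\eps$-MPE after few calls.

\subsection{MPE-learning Algorithm}
\label{sec:alg}
Consider QH discounting with $\sigma\in[0,1]$ and $\gamma\in[0,1)$, and put $H=1/(1-\gamma)$.

We first normalize the features, which needs no calls. Delete redundant columns of $\Phi$, and choose $d$ rows $z_1,\dots,z_d$ with the largest absolute determinant. This is a barycentric spanner \cite{AK}. By Cramer's rule, a change of basis makes $\phi(z_i)$ the $i$-th unit vector and gives $\|\phi(z)\|\le1$ for all $z$. Hence $\|\Phi u\|\le d\|u\|$.

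Let $\cW=[-2H,2H]^d$. A \emph{$\beta$-Lipschitz actor} is a known map $w\mapsto\pi_w$ on $\cW$ with $\|\pi_w(\cdot|s)-\pi_{w'}(\cdot|s)\|_1\le\beta\|w-w'\|$ for all $s$. The main example is
\begin{equation}
\label{e:soft}
\pi_w(a|s)\propto\exp\big(2\eps^{-1}\log|\cA|\;\phi(s,a)^\top w\big),
\end{equation}
for which $\beta=4d\eps^{-1}\log|\cA|$.

Let $\nu_{\pi,i}=(1-\gamma)\sum_t\gamma^t(P^\pi)^t(z_i,\cdot)$ be the discounted occupancy measure from $z_i$. We can draw a pair $(z,s')$ with $z\sim\nu_{\pi,i}$ and $s'\sim\cP(\cdot|z)$ by running $\pi$ for a geometric time. This costs $H$ calls on average. The QH temporal difference of such a pair, for actor parameter $w$ and critic parameter $u$, is
\begin{multline*}
e_{z,s'}(w,u)=\phi(z)^\top u-r(z)\\
-\gamma\sum_a\pi_w(a|s')\big[\phi(s',a)^\top u-(1-\sigma)r(s',a)\big].
\end{multline*}

For a failure probability $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$, Algorithm~\ref{alg} uses
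\begin{gather*}
N=\Big\lceil C_0d^2\log\frac{2dH}{\eps}\Big\rceil,\qquad \eta=\frac{\eps}{800\,d^2H^2N^2},\\
M=\Big\lceil\frac{C_0d^3H^2}{\eta^2}\log\frac{1+\beta}{\eta\delta}\Big\rceil.
\end{gather*}

\begin{algorithm}[t]
\caption{MPE-learning with linear features}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Initialize:} $w_1=0$
\FOR{$n=1,\dots,N$}
\STATE $\pi_n\leftarrow\pi_{w_n}$
\FOR{$i=1,\dots,d$}
\STATE Draw batch $i$: $M$ independent pairs $(z,s')$ with $z\sim\nu_{\pi_n,i}$. Let $\bar r_i$ be their mean reward $r(z)$
\STATE $\hat w_n(i)\leftarrow(1-\sigma)r(z_i)+\sigma H\bar r_i$
\ENDFOR
\STATE {\bfseries if} $\|\hat w_n-w_n\|\le\eps/(16d)$ {\bfseries then return} $w_n$
\STATE Choose $i_n\in\argmax_i|\hat w_n(i)-w_n(i)|$
\STATE Query $r(s',\cdot)$ for each pair in batch $i_n$. Store the average $\hat E_n$ of the functions $e_{z,s'}$ over this batch
\STATE $\cK_n\leftarrow\cW\cap\{\sum_{j\le n}c_j\hat w_j:\sum_jc_j=1,\ |c_j|\le1\}$
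\STATE Choose a solution $w_{n+1}$ of
\[w_{n+1}\in\argmin_{u\in\cK_n}\ \max_{j\le n}|\hat E_j(w_{n+1},u)|\]
\ENDFOR
\STATE {\bfseries return} $0$
\end{algorithmic}
\end{algorithm}

The last step of the loop is well defined. The set $\cK_n$ is compact and convex, and it contains $\hat w_1$. The objective is continuous in $(w,u)$ and convex in $u$. Kakutani's theorem therefore gives a solution.

\subsection{Main Results}
Our assumption on the features is the following.
\begin{enumerate}[label=$\cA_{\arabic*}$,leftmargin=*]
\item\label{a:real} \textbf{Realizability with error $\zeta$:} For every policy $\pi$, there is a $w\in\bR^d$ with $\|Q_\pi-\Phi w\|\le\zeta$.
\end{enumerate}
Below, $\tilde O$ hides factors polylogarithmic in $d$, $H$, $1/\eps$, $1/\delta$, $\beta$ and $\log|\cA|$.

\begin{theorem}
\label{th:upper}
Consider QH discounting, and suppose \ref{a:real} holds with $\zeta\le(\eta/d)^2$. Run Algorithm~\ref{alg} with a $\beta$-Lipschitz actor. Then:
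\begin{enumerate}[label=(\roman*)]
\item with probability at least $1-\delta$, the output $w$ satisfies $\|\Phi w-Q_{\pi_w}\|\le\eps/8$;
\item on this event, if the actor is \eqref{e:soft}, then $\pi_w$ is an $\eps$-MPE;
\item the expected number of calls is
\[\tilde O\big(d^{17}H^6(dH+|\cA|)\,\eps^{-2}\big).\]
The term $|\cA|$ can be dropped if $\sigma=1$ or if $r$ is known.
\end{enumerate}
\end{theorem}

We have not optimized the powers of $d$ and $H$. To discuss the power of $|\cA|$, fix $b$ and say that a learner \emph{succeeds} if it outputs an $\eps$-MPE with probability at least $2/3$. Call $\omega\ge0$ \emph{achievable} if there are a learner and a constant $C\ge1$ with the following property. Whenever \ref{a:real} holds with $\zeta\le(\eps/(d|\cA|))^C$, the learner succeeds and makes at most
\[
C\,|\cA|^{\omega}(d/\eps)^C
\]
calls in expectation. The \emph{action exponent} $\omega(b)$ is the infimum of the achievable values, with $\inf\emptyset=\infty$.

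\begin{theorem}
\label{th:lower}
Fix $b$ as in \eqref{e:mix}. The implied constants below may depend on $b$.
\begin{enumerate}[label=(\roman*)]
\item If $b$ is not exponential, then $\omega(b)\ge1$. Also, for all large $k$, there is a family of MDPs with $\zeta=0$, $d=O(k)$, $\eps=\Omega(1/k)$ and $|\cA|=2^{O(k)}$ on which success requires $2^{\Omega(k)}$ expected calls in the worst case.
\item If $\lambda$ has at least $m$ support points in $(0,1)$, then $\omega(b)\ge m-1$.
\item If $b$ is hyperbolic, then $\omega(b)=\infty$. Also, for all large $D$, there is a family with $\zeta\le2^{-D^2}$, $d=O(D^3)$ and $|\cA|,1/\eps\le2^{O(D)}$ on which success requires $2^{\Omega(D^2)}$ expected calls in the worst case.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorems~\ref{th:upper} and \ref{th:lower} together give
\[
\omega(b)=\begin{cases}
0&\text{for exponential discounting,}\\
1&\text{for QH discounting with }\sigma,\gamma\in(0,1),\\
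\infty&\text{for hyperbolic discounting.}
\end{cases}
\]
The first line was known \cite{LSW}. The lower bounds allow unlimited computation.
\end{remark}

Richer features remove the obstruction.

\begin{theorem}
\label{th:heads}
There is an absolute constant $C$ for which the following holds. Let $b$ be as in \eqref{e:mix}, and let $H\ge2$ satisfy
\[\int_{(1-1/H,\,1)}\frac{\lambda(dx)}{1-x}\le\frac{\eps}{16}.\]
Suppose $q^x_\pi$ is within $(\eps/(dH))^C$ of the range of $\Phi$ for every policy $\pi$ and every $x\in[0,1-1/H]$. Then an $\eps$-MPE can be learned, with probability at least $1-\delta$, from $\tilde O((dH/\eps)^C)$ expected calls. For hyperbolic discounting, one can take $H=O(\eps^{-\kappa_1/(\kappa_2-\kappa_1)})$.
\end{theorem}

\section{Our Algorithm Design}
\label{sec:design}
We work in the setting of Section~\ref{sec:alg}. The QH Bellman operator of \cite{EMRT} is
\[T^\pi W=r+\gamma P^\pi\big(W-(1-\sigma)r\big).\]
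Its fixed point is $Q_\pi=(1-\sigma)r+\sigma q^\gamma_\pi$. Put $w_\pi=(Q_\pi(z_i))_{i\le d}$. If $\|Q_\pi-\Phi w\|\le\zeta$, then $\|w-w_\pi\|\le\zeta$. So \ref{a:real} gives
\begin{equation}
\label{e:interp}
\|Q_\pi-\Phi w_\pi\|\le2d\zeta.
\end{equation}

The Bellman residual of a critic $u$ for a policy $\pi$ is
\begin{equation}
\label{e:res}
E(\pi,u)=\Phi u-T^\pi\Phi u=(I-\gamma P^\pi)(\Phi u-Q_\pi).
\end{equation}
It is affine in $u$, and $e_{z,s'}(w,u)$ is an unbiased estimate of $E(\pi_w,u)(z)$. Write $\nu f$ for the integral of $f$ against $\nu$. Inverting \eqref{e:res} at $z_i$ gives
\begin{equation}
\label{e:tele}
u(i)-w_\pi(i)=H\,\nu_{\pi,i}E(\pi,u).
\end{equation}

Each round proposes an actor and a critic that agree with each other on the data collected so far. If the proposal is wrong, \eqref{e:tele} supplies a distribution under which its residual has a large mean. A sample from this distribution becomes a test $\hat E_n$, which can be applied to all later proposals.

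We need to show that few tests suffice. The features are not closed under $T^\pi$, so residuals can in general span a space of very large dimension. The next result shows that the residuals of \emph{true} value parameters are much better behaved.

\begin{proposition}
\label{pr:rank}
Consider QH discounting, and suppose \ref{a:real} holds with $\zeta\le1$. There is a subspace $\cL\subseteq\bR^{\cS\times\cA}$ of dimension at most $d(d+1)$ such that, for all policies $\pi$ and $\mu$,
\[\dist\big(E(\pi,w_\mu),\cL\big)\le24\,d^2H\sqrt\zeta.\]
\end{proposition}

This is why the critic is confined to $\cK_n$, which consists of bounded affine combinations of estimated true parameters. The subspace $\cL$ appears only in the analysis. The set $\cK_n$ need not contain the parameter of any exact MPE, so we choose a fixed point of a best-fit map instead of asking for zero residuals.

The factor $|\cA|$ comes from querying $r(s',\cdot)$. Under QH discounting, these rewards account for the whole disagreement between consecutive selves. With more discount factors, a transfer can be hidden from $D$ consecutive selves, who jointly choose among $|\cA|^D$ outcomes. The proof of Theorem~\ref{th:lower} stores a hard Brouwer function in such transfers.

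\section{Proofs}

\subsection{Proof of Proposition~\ref{pr:rank}}
Fix $\mu$ and $\pi$, and let $\cL_\mu=(I-\gamma P^\mu)\ran\Phi$. For $t\in(0,1]$, let $Q_t$ be the Q-function of the policy $(1-t)\mu+t\pi$. Then $Q_t=(1-t)T^\mu Q_t+tT^\pi Q_t$. Subtracting $Q_\mu=T^\mu Q_\mu$ yields
\begin{equation}
\label{e:tan}
t^{-1}(I-\gamma P^\mu)(Q_t-Q_\mu)=T^\pi Q_t-T^\mu Q_t.
\end{equation}
The right side has norm at most $2H$, since $\|Q_t-(1-\sigma)r\|\le H$. Hence $\|Q_t-Q_\mu\|\le2tH^2$.

The right side of \eqref{e:tan} differs from $T^\pi Q_\mu-Q_\mu$ by $\gamma(P^\pi-P^\mu)(Q_t-Q_\mu)$, which has norm at most $4tH^2$. By \ref{a:real}, the left side is within $4\zeta/t$ of $\cL_\mu$. Take $t=\sqrt\zeta/H$, or let $t\to0$ if $\zeta=0$. This gives $\dist(T^\pi Q_\mu-Q_\mu,\cL_\mu)\le8H\sqrt\zeta$. By \eqref{e:interp},
\begin{equation}
\label{e:one}
\dist(E(\pi,w_\mu),\cL_\mu)\le8H\sqrt\zeta+4d\zeta\le12dH\sqrt\zeta.
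\end{equation}

The set of all vectors $(1,w_\mu)$ is compact in $\bR^{d+1}$. Maximizing a determinant within its span gives at most $d+1$ policies $\mu_j$ such that each $(1,w_\mu)$ equals $\sum_jc_j(1,w_{\mu_j})$ with $|c_j|\le1$. The first coordinate shows that $\sum_jc_j=1$. Hence $E(\pi,w_\mu)=\sum_jc_jE(\pi,w_{\mu_j})$. Now take $\cL=\sum_j\cL_{\mu_j}$ and apply \eqref{e:one}. \qed

\subsection{Proof of Theorem~\ref{th:upper}}
\emph{Step 1: Concentration.} On $\cW\times\cW$, each $e_{z,s'}$ is bounded by $6dH$ and is $5dH(1+\beta)$-Lipschitz. Given the past, each batch is i.i.d., and $\hat w_n$ has mean $w_{\pi_n}$. Take a net of $\cW\times\cW$ with mesh $\eta/(20dH(1+\beta))$. The logarithm of its size is $O(d\log((1+\beta)/\eta))$.

Apply Hoeffding's inequality and a union bound over the net, all $d$ batches and all $N$ rounds. Write $\nu_n=\nu_{\pi_n,i_n}$. With probability at least $1-\delta$,
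\begin{equation}
\label{e:good}
\|\hat w_n-w_{\pi_n}\|\le\eta,\quad
|\hat E_n(w,u)-\nu_nE(\pi_w,u)|\le\eta
\end{equation}
for all $w,u\in\cW$ and all rounds in which these quantities are computed. We work on this event.

If the algorithm returns in round $n$, then \eqref{e:interp} gives
\[\|\Phi w_n-Q_{\pi_n}\|\le\eps/16+d\eta+2d\zeta\le\eps/8.\]
Suppose, for a contradiction, that it returns in none of the $N$ rounds.

\emph{Step 2: Some round is a combination of earlier ones.} Let $\cL^*$ be the dual of $(\cL,\|\cdot\|)$, and define
\[X_n=(1,\hat w_n,\nu_n|_{\cL})\in\bR\times\bR^d\times\cL^*.\]
Give this space the maximum of the three norms. Its dimension is at most $(d+1)^2$, and each $X_n$ has norm at most $H$. So the $2^N$ subset sums of $X_1,\dots,X_N$ lie in a ball of radius $NH$.

If these sums were pairwise more than $\eta$ apart, a volume comparison would give $2^N\le(1+2NH/\eta)^{(d+1)^2}$. This is false for large $C_0$. Hence two distinct subsets have sums within $\eta$. Let $n$ be the largest index in their symmetric difference. Then
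\begin{equation}
\label{e:pig}
\Big\|X_n-\sum_{j<n}c_jX_j\Big\|\le\eta,\qquad c_j\in\{-1,0,1\}.
\end{equation}
Since $\eta<1$, the first coordinate forces $\sum_jc_j=1$. In particular, $n\ge2$.

\emph{Step 3: The proposal $w_n$ passes the earlier tests.} Let $u=\sum_{j<n}c_j\hat w_j$. By \eqref{e:good} and \eqref{e:pig}, $\|u-w_{\pi_n}\|\le2\eta$, so $u\in\cK_{n-1}$. By \eqref{e:interp} and \eqref{e:res}, $\|E(\pi_n,u)\|\le8d\eta$. Thus $|\hat E_j(w_n,u)|\le9d\eta$ for all $j<n$.

The minimizing property of $w_n$ gives the same bound for $|\hat E_j(w_n,w_n)|$. With $E_n=E(\pi_n,w_n)$, we obtain
\begin{equation}
\label{e:old}
|\nu_jE_n|\le10d\eta,\qquad j<n.
\end{equation}

\emph{Step 4: It also passes its own test.} Proposition~\ref{pr:rank}, the bound $\sqrt\zeta\le\eta/d$, and \eqref{e:good} give $\dist(E(\pi_n,\hat w_j),\cL)\le26dH\eta$ for every $j$. Since $w_n\in\cK_{n-1}$ and $E$ is affine,
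\[\dist(E_n,\cL)\le26NdH\eta.\]
A nearest point to $E_n$ in $\cL$ has norm at most $2\|E_n\|\le12dH$.

The signed measure $\nu_n-\sum_{j<n}c_j\nu_j$ has $\ell_1$ norm at most $N$. By \eqref{e:pig}, its norm as a functional on $\cL$ is at most $\eta$. Combining these facts with \eqref{e:old},
\begin{align*}
|\nu_nE_n|&\le10Nd\eta+12dH\eta+26N^2dH\eta\\
&\le48N^2dH\eta.
\end{align*}
Now \eqref{e:tele} and \eqref{e:good} give
\[|w_n(i_n)-\hat w_n(i_n)|\le49N^2dH^2\eta<\eps/(16d).\]
By the choice of $i_n$, the algorithm returns in round $n$. This contradiction proves (i).

\emph{Step 5: Equilibrium and cost.} The entropy of $\pi_w(\cdot|s)$ is at most $\log|\cA|$. So under \eqref{e:soft}, the mean of $\phi(s,a)^\top w$ is within $\eps/2$ of its maximum. By (i), the left side of \eqref{e:mpe} is at most $\eps/2+\eps/4$. This proves (ii).

The expected number of calls is at most $NM(dH+|\cA|)+d$, which is the bound in (iii). The queries to $r(s',\cdot)$ are unnecessary if $\sigma=1$ or $r$ is known. \qed

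\subsection{Proof of Theorem~\ref{th:lower}}
We recall two query bounds, construct the hidden transfers, and then build the MDPs.

Let $\Lambda\ge1$ and $\theta\in(0,1]$. An instance of $\mathrm{Br}(k,\Lambda,\theta)$ is a map $F:[0,1]^k\to[-1,1]^k$ that is $\Lambda$-Lipschitz in $\|\cdot\|$ and points inward. That is, $F_j(y)\ge0$ if $y_j=0$, and $F_j(y)\le0$ if $y_j=1$. The task is to find $y$ with $\|F(y)\|<\theta$ by querying values of $F$.

A solution can be checked with one query. So, up to constant factors, it does not matter whether we count the expected queries of an algorithm that succeeds with probability $2/3$, those of a zero-error algorithm, or the worst-case queries of a bounded-error algorithm.

\begin{lemma}[\cite{Bab,CT}]
\label{le:br}
For randomized algorithms:
\begin{enumerate}[label=(\alph*)]
\item there are absolute constants $\Lambda,\theta$ such that $\mathrm{Br}(k,\Lambda,\theta)$ requires $2^{\Omega(k)}$ queries;
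\item for each fixed $k\ge2$, $\mathrm{Br}(k,kn,1/k)$ requires $\Omega(n^{k-1})$ queries as $n\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Babichenko \cite{Bab} proves that $2^{\Omega(k)}$ randomized queries are needed to find an approximate fixed point of a self-map $f$ of $[0,1]^k$. Both the accuracy and the Lipschitz constant are absolute constants, in the $\ell_\infty$ norm. For (a), take $F(y)=f(y)-y$.

Chen and Teng \cite[Theorem~2.2]{CT} consider maps $f$ on the grid $\{1,\dots,n\}^k$ whose values are zero or signed coordinate vectors. They require that $v+f(v)$ lie in the grid, and that $\|f(v)-f(v')\|\le1$ whenever $\|v-v'\|\le1$. For fixed $k$, finding a zero takes $\Omega(n^{k-1})$ expected queries.

Rescale the grid to $[0,1]^k$, and let $F$ interpolate $f$ linearly on the Kuhn triangulation. Then $F$ points inward and is $kn$-Lipschitz, and one value of $F$ costs $k+1$ values of $f$. No simplex carries two opposite nonzero values. So if the simplex containing $y$ has no zero vertex, then $\|F(y)\|_1=1$ and $\|F(y)\|\ge1/k$. This gives (b).
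\end{proof}

We encode a stream of expected rewards as a series $u(x)=\sum_tu_tx^t$. Put
\[|u|=\sum_t|u_t|,\qquad\val u=\sum_tb_tu_t=\int u\,d\lambda.\]
Then $\val{x^tu}$ is the value of the stream to a self acting $t$ steps before it starts. We have $|uv|\le|u||v|$, and $\val u$ is at most $|u|$ in absolute value. Let $U_l=\mathrm{span}\{x^l,x^{l+1}\}$.

Call a pair of integers $(D,K)$ \emph{admissible} in either of two cases:
\begin{itemize}[leftmargin=*]
\item $(D,K)=(1,0)$, and $\lambda$ is not a point mass;
\item $D,K\ge1$, and $\lambda$ has at least $D+1$ support points in $(0,1)$.
\end{itemize}

\begin{lemma}
\label{le:streams}
Let $(D,K)$ be admissible. There are $\alpha\in(0,2^{-D}]$ and polynomials $\rho$, $\psi$ and $\chi_l\in U_l$, $0\le l\le K$, with $|\rho|,|\psi|\le1$, $|\chi_l|\le1/2$, $\psi(0)=0$ and $\deg\psi\le D+1$, such that:
\begin{enumerate}[label=(\alph*)]
\item $\val{x^t\rho}=0$ for $0\le t<D$, and $2^{-D}\val{x^D\rho}\ge\alpha$;
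\item $\val{\chi_l}=0$ and $\val{x\chi_l}\ge\alpha$;
\item $\val{\psi\chi_K}\ge\alpha$, and $\val{x^t\psi u}=0$ for all $u\in U_K$ and $1\le t<D$.
\end{enumerate}
For hyperbolic discounting, one can take $\alpha\ge2^{-O(D+K)}$.
\end{lemma}

\begin{proof}
Let $G$ be the monic orthogonal polynomial of degree $D$ for $\lambda$, and let $\rho=G/|G|$. The equalities in (a) hold, and $\val{x^D\rho}=\val{G^2}/|G|>0$.

Let $m_l=b_{l+1}/b_l\in(0,1)$ and $\chi_l=x^l(x-m_l)/4$. Then $\val{\chi_l}=0$ and $\val{x\chi_l}=\val{x^l(x-m_l)^2}/4>0$.

If $(D,K)=(1,0)$, take $\psi=x$. Otherwise, let $R$ be $1$ minus its orthogonal projection onto $\mathrm{span}\{x,\dots,x^D\}$ in $L^2(x^{K+1}\lambda)$. Put $\psi=-xR/|R|$. Then $\val{x^{K+t}\psi}=0$ for $1\le t\le D$, which gives the equalities in (c). Also,
\[\val{\psi\chi_K}=\frac{m_K\val{x^{K+1}R^2}}{4|R|}>0,\]
because $R(0)=1$ and $R$ has at most $D$ roots. Let $\alpha$ be the least of the positive quantities in (a)--(c).

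In the hyperbolic case, $\lambda$ has a density bounded away from zero on $[1/4,1/2]$. Let $J=D+K+1$. By their three-term recurrence, the orthonormal Legendre polynomials of this interval with degree at most $J$ have $|\cdot|$-norm $2^{O(J)}$. Expanding in this basis gives
\[\val{x^lu^2}\ge2^{-O(J)}|u|^2\quad\text{whenever }l,\deg u\le J.\]
Apply this to $G$, $x-m_l$, $R$ and $1$, each of which has norm at least one. Since $m_K\ge b_{K+1}=\val{x^{K+1}}$, we get $\alpha\ge2^{-O(J)}$.
\end{proof}

\begin{lemma}
\label{le:red}
Let $(D,K)$ be admissible, with $K\ge1+\log_2k$ if $D\ge2$. Let $\tau=2^{-\ell}\le\theta/(16\Lambda)$, where $\ell$ is an integer and $D$ divides $k\ell$. Each instance $F$ of $\mathrm{Br}(k,\Lambda,\theta)$ defines a finite MDP with $|\cA|=2^{k\ell/D}$ such that:
\begin{enumerate}[label=(\alph*)]
\item the states do not depend on $F$, and a call can be simulated with at most one query to $F$;
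\item \ref{a:real} holds for features that do not depend on $F$, with $d=O(k(D+K))$ and $\zeta\le(\alpha\tau)^{K+2}$, and with $\zeta=0$ if $D=1$;
\item for $\eps=\alpha^2\tau^4/(64kD)$, a solution of $F$ can be read off from any $\eps$-MPE.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $p=\alpha\tau/8$, so that $\eps=p\alpha\tau^3/(8kD)$. The mixing probabilities at $k$ designated states will encode a point $y$. For each $j$, a decision tree locates $y$ and pays a hidden transfer proportional to $F_j$ there. A chain of relays then pushes $y_j$ in the direction of $F_j$.

\emph{Step 1: Specifying actions by streams.} Given a policy, let $V(s,a)$ be the stream of expected rewards from $(s,a)$, and let $V(s)=\sum_a\pi(a|s)V(s,a)$. Thus $Q_\pi(s,a)=\val{V(s,a)}$. We specify each action by an equation
\begin{equation}
\label{e:spec}
V(s,a)=u+\sum_{s'}\xi_{s'}V(s'),\quad|u|+\sum_{s'}|\xi_{s'}|\le1.
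\end{equation}
Here $u$ and $\xi_{s'}$ are polynomials, and each $\xi_{s'}$ has nonnegative coefficients and no constant term.

Such an equation is realized, for all policies at once, as follows. The action pays $u_0$. For $t\ge1$, with probability $|u_t|$, it enters a deterministic \emph{paying chain} that pays $\mathrm{sign}(u_t)$ exactly $t$ steps later and nothing else. With probability equal to the $x^t$ coefficient of $\xi_{s'}$, it reaches $s'$ after exactly $t$ steps, through a zero-reward \emph{waiting chain}. With the remaining probability, it enters a zero-reward absorbing state. The chains are shared between actions, and all actions at a chain state are identical.

Induction on the degree of truncation in \eqref{e:spec} shows that $|V(s,a)|\le1$.

\emph{Step 2: The MDP.} For each $j\le k$ there are relays $g_{j,0},\dots,g_{j,K}$ and a tree with root $o_j$. A relay has one action called $\on$. Its other actions have the zero stream. We set
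\begin{align*}
V(g_{j,0},\on)&=\chi_0+px\,V(o_j),\\
V(g_{j,l},\on)&=\chi_l+px\big(V(g_{j,l-1})-\chi_{l-1}/2\big),\quad l\ge1.
\end{align*}
Write $V_i=V(g_{i,K})$.

List $k\ell$ bisections of $[0,1]^k$, with $\ell$ in each coordinate, and split the list into $D$ equal blocks. A node of tree $j$ at depth $h<D$ is a pair $(j,B)$, where $B$ is a box produced by the first $h$ blocks. An action $a$ selects one of the $|\cA|$ congruent sub-boxes $B_a$ produced by the next block. The final boxes are cubes of side $\tau$.

Let $\psi=\psi^+-\psi^-$ be the split into positive and negative coefficients. For $c\in[0,1]^k$, put
\[
I_c=\frac p{4k}\sum_{i=1}^k\Big[(\psi^-+c_i\psi)V_i-\frac{c_i^2}2\psi\chi_K\Big].
\]
With $c$ the center of $B_a$, we set
\[
V((j,B),a)=I_c+\begin{cases}\tfrac12x\,V((j,B_a)),&h<D-1,\\[.5ex]\tfrac12F_j(c)\,\rho,&h=D-1.\end{cases}
\]
The polynomial $\psi^-+c_i\psi=c_i\psi^++(1-c_i)\psi^-$ has nonnegative coefficients and norm at most one. So all these equations have the form \eqref{e:spec}, and $|I_c|\le p/2$. Only the last-level actions depend on $F$, each through one value. This proves (a).

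\emph{Step 3: Realizability.} Fix any policy. Put $y_{j,l}=\pi(\on|g_{j,l})$ and $y=(y_{j,K})_{j\le k}$. The relay equations give
\begin{equation}
\label{e:relay}
|V(g_{j,l})-y_{j,l}\chi_l|\le2p.
\end{equation}
Since $xU_{l-1}=U_l$, induction on $l$ also shows that $V(g_{j,l})$ is within $p^{l+1}$ of $U_l$ in the norm $|\cdot|$. By Lemma~\ref{le:streams}(c), $\val{x^t\psi V_i}$ is therefore at most $p^{K+1}$ in absolute value for $1\le t<D$. For these $t$, $\val{x^tI_c}$ is within $p^{K+2}/4$ of a number that does not depend on $c$.

For $t=0$, let $\alpha_1=\val{\psi\chi_K}\ge\alpha$ and $\tilde y_i=\val{\psi V_i}/\alpha_1$. Completing the square shows that $\val{I_c}+\frac{p\alpha_1}{8k}\|c-\tilde y\|_2^2$ does not depend on $c$. By \eqref{e:relay},
\begin{equation}
\label{e:y}
\|\tilde y-y\|\le2p/\alpha=\tau/4.
\end{equation}

Now take an action with center $c^0=c$ at depth $h$, and put $T=D-1-h$. Let $c^1,\dots,c^T$ be the random centers obtained by descending the tree according to $\pi$. Unrolling the definition gives
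\begin{multline}
\label{e:unroll}
V((j,B),a)=\sum_{t=0}^{T}2^{-t}x^t\,\bE[I_{c^t}]\\
+2^{-T-1}x^T\rho\,\bE[F_j(c^T)].
\end{multline}
The last term has value zero by Lemma~\ref{le:streams}(a). Hence there are numbers $C_h$, depending only on $h$, the policy and $F$, such that
\begin{equation}
\label{e:quad}
\Big|Q_\pi((j,B),a)-C_h+\frac{p\alpha_1}{8k}\|c-\tilde y\|_2^2\Big|\le\zeta.
\end{equation}
Here $\zeta=0$ if $D=1$, and $\zeta=p^{K+2}/4$ otherwise.

On the trees, use as features the $D$ depth indicators, the $k$ coordinates of $c$, and $\|c\|_2^2$. Add one indicator for each of the $k(K+1)$ $\on$ actions and each of the at most $kD$ waiting states. The Q-values on paying chains are known numbers $\pm b_t$, so one more feature covers them. All other Q-values are zero. This proves (b).

\emph{Step 4: In equilibrium, the trees locate $y$.} Let $\pi$ be an $\eps$-MPE. By \eqref{e:mpe}, at any state, the actions that lose at least $\Delta$ against the best one have total probability at most $\eps/\Delta$.

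We have $\zeta\le p\alpha\tau^2/(16k)$. For $D\ge2$, this follows from $p^2\le\alpha\tau^2/64$ and $p^{K-1}\le1/k$.

Call an action $a$ at $(j,B)$ \emph{bad} if $\tilde y$ lies more than $\tau$ beyond a facet of $B_a$ that is not on the boundary of $B$. The distance is measured in the coordinate normal to the facet. The sub-box across this facet is also available, and all side lengths are at least $\tau$. Choosing it reduces $\|c-\tilde y\|_2^2$ by at least $2\tau^2$. By \eqref{e:quad}, a bad action loses at least
\[\frac{p\alpha\tau^2}{4k}-2\zeta\ge\frac{p\alpha\tau^2}{8k}.\]
So bad actions have probability at most $\tau/D$ at each node.

With probability at least $1-\tau$, a descent from $o_j$ uses no bad action. In that case, each endpoint of each side of the final cube is either inherited from $[0,1]^k$ or was created by an action that is not bad. By \eqref{e:y}, the final center $c$ then satisfies $\|c-y\|\le2\tau$. Let $\bar F_j$ be the mean of $F_j(c)$ over descents from $o_j$. We conclude that
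\begin{equation}
\label{e:Fbar}
|\bar F_j-F_j(y)|\le2\Lambda\tau+2\tau\le\theta/4.
\end{equation}

\emph{Step 5: The relays force a solution.} Suppose $\bar F_j\ge\theta/2$. Apply \eqref{e:unroll} at the root, where the first sum has norm at most $p$. Lemma~\ref{le:streams}(a,b) gives
\[Q_\pi(g_{j,0},\on)=p\val{xV(o_j)}\ge p(\alpha\theta/2-p)\ge p\alpha\tau.\]
The other actions have value zero, and $\eps/(p\alpha\tau)\le\tau$. So $y_{j,0}\ge1-\tau$.

If $y_{j,l-1}\ge1-\tau$, then \eqref{e:relay} and $\tau\le1/16$ give
\[Q_\pi(g_{j,l},\on)\ge p\big((1/2-\tau)\alpha-2p\big)\ge p\alpha\tau,\]
so $y_{j,l}\ge1-\tau$. By induction, $y_j\ge1-\tau$. Since $F$ points inward, $F_j(y)\le\Lambda\tau\le\theta/16$. This contradicts \eqref{e:Fbar}.

If $\bar F_j\le-\theta/2$, the same estimates with reversed signs give $y_j\le\tau$ and $F_j(y)\ge-\theta/16$. This again contradicts \eqref{e:Fbar}. Hence $|\bar F_j|<\theta/2$ for all $j$, and $\|F(y)\|<\theta$. This proves (c).
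\end{proof}

We can now finish the proof of Theorem~\ref{th:lower}.

\emph{The exponents.} Take $D=1$ in (i), and $D=m-1$ in (ii), where we may assume $m\ge2$. Suppose $\omega$ is achievable with constant $C$. Fix $k\ge2$. Take $K=0$ if $D=1$, and $K=\lceil C(k+4)\rceil$ otherwise. Let $\ell\to\infty$ through multiples of $D$. Apply Lemma~\ref{le:red} to $\mathrm{Br}(k,kn,1/k)$ with $n=\lfloor1/(16k^2\tau)\rfloor$.

Here $\alpha$ is constant and $d$ is bounded. Also, $\eps=\Theta(\tau^4)$ and $|\cA|=\tau^{-k/D}$. The learner therefore tolerates an error of $\Omega(\tau^{C(k+4)})$, which exceeds $\zeta$ for large $\ell$. So it solves the Brouwer problem with $O(\tau^{-\omega k/D-4C})$ expected queries. Lemma~\ref{le:br}(b) forces
\[k-1\le\omega k/D+4C.\]
This holds for every $k$, so $\omega\ge D$. For hyperbolic discounting, $\lambda$ has infinite support, and hence $\omega(b)=\infty$.

\emph{The explicit families.} Use Lemma~\ref{le:br}(a), for which $\ell$ can be a constant. For (i), apply Lemma~\ref{le:red} with $(D,K)=(1,0)$. For (iii), apply it with $K=D$ and $k=D^2$. Then $|\cA|=2^{\ell D}$, $d=O(D^3)$ and $\zeta\le\alpha^D\le2^{-D^2}$. Lemma~\ref{le:streams} gives $\eps\ge2^{-O(D)}$. In both cases, $2^{\Omega(k)}$ calls are needed. \qed

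\subsection{Proof of Theorem~\ref{th:heads}}
Let $\gamma=1-1/H$. We have $Q_\pi=\int q^x_\pi\,\lambda(dx)$, and $\|q^x_\pi-q^{x'}_\pi\|\le H^2|x-x'|$ for $x,x'\in[0,\gamma]$. Discard the mass of $\lambda$ above $\gamma$, and round the rest down to multiples of $\eps/(16H^2)$. This gives $m=O(H^2/\eps)$ factors $\gamma_l\le\gamma$ and weights $\lambda_l\ge0$, with $\sum_l\lambda_l\le1$, such that
\begin{equation}
\label{e:quadr}
\Big\|Q_\pi-\sum_l\lambda_lq^{\gamma_l}_\pi\Big\|\le\eps/8\quad\text{for all }\pi.
\end{equation}

Form the disjoint union of $m$ copies of the MDP and one absorbing state with zero reward. In copy $l$, divert each transition to the absorbing state with probability $1-\gamma_l/\gamma$. Use exponential discounting with factor $\gamma$. The Q-function on copy $l$ is then $q^{\gamma_l}$ for the policy used in that copy. With one block of features per copy, this MDP satisfies \ref{a:real} in dimension $md$, with the assumed error.

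For $w=(w^1,\dots,w^m)$, let the actor play in every copy the policy \eqref{e:soft} with parameter $\sum_l\lambda_lw^l$. Call this policy $\pi$. For large enough $C$, Theorem~\ref{th:upper}(i,iii) applies with $\sigma=1$. With probability at least $1-\delta$, it returns $w$ with $\|\Phi w^l-q^{\gamma_l}_\pi\|\le\eps/8$ for every $l$, at the stated cost. By \eqref{e:quadr}, $\|\Phi\sum_l\lambda_lw^l-Q_\pi\|\le\eps/4$. So the left side of \eqref{e:mpe} is at most $\eps/2+\eps/2$.

For hyperbolic discounting, the density of $\lambda$ near $1$ is $O((1-x)^{\kappa_2/\kappa_1-1})$. The tail integral is thus $O(H^{1-\kappa_2/\kappa_1})$, which gives the stated $H$. \qed

\section{Conclusion and Future Directions}
With a simulator and all-policy realizability, an approximate MPE under QH discounting can be learned from polynomially many samples, whatever the size of the state space. For learners that tolerate an inverse-polynomial feature error, the optimal exponents on the number of actions are $0$, $1$ and $\infty$ for exponential, QH and summable hyperbolic discounting. Features that also represent the individual exponential components remove this difference.

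Several questions remain open. Under \ref{a:real} alone, we have no matching upper bound for general finite mixtures. We do not know whether hyperbolic discounting remains hard with two actions, or whether a bound polynomial in $|\cA|$ is possible when $\zeta$ is exactly zero. Finally, each round of Algorithm~\ref{alg} solves a $d$-dimensional fixed-point problem. It would be useful to identify models in which this step is also computationally efficient.

\end{document}
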